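# Convergence and Exactness of Semidefinite Relaxations Inside a C\*-Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koßmann, Schwonnek and Steinberg relax a semidefinite program on a C\*-algebra by means of finitely many freely chosen elements of the algebra. We ask how good these relaxations become under the best possible choice. Words in a generating set need not give a convergent hierarchy. We prove that in every finitely generated simple unital C\*-algebra seven additional generators restore convergence. In contrast, $C(X)$ has convergent generators exactly when $X$ is homeomorphic to a real algebraic set. We then prove that in every separable unital C\*-algebra which is not of type I, polytopes are the only joint numerical ranges that guarantee an exact finite relaxation. For two commuting observables every semialgebraic range guarantees one. For fourteen commuting observables even a spectrahedral shadow does not, because we find a spectrahedral shadow none of whose lifts has a continuous section.

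## I. Introduction

The hierarchies of Lasserre [2] and of Navascués, Pironio and Acín (NPA) [3] start from a list of polynomial constraints, and these constraints define the algebra over which one optimizes. Koßmann, Schwonnek and Steinberg [1] reverse this order. They start from a C\*-algebra $\mathcal A$, choose an arbitrary finite sequence $\gamma\subset\mathcal A$, and build a semidefinite program from the linear relations between products of its elements. The elements need not be polynomials in the observables, but they have to lie in $\mathcal A$.

This raises a question which does not occur for the older hierarchies: *what can be achieved by choosing $\gamma$ inside a given algebra?* One may ask for a convergent hierarchy, or for a single relaxation that is exact. We obtain the following answers.

1. In a simple unital C\*-algebra, every finite generating set can be enlarged by seven elements so that its words give a convergent hierarchy (Theorem 9 and Corollary 10). A commutative algebra has such generators if and only if its spectrum is homeomorphic to a real algebraic set (Theorem 6).
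2. In a separable unital algebra which is not of type I, every compact convex set other than a polytope is the joint numerical range of observables without an exact relaxation (Theorem 13).
3. Two commuting observables have an exact relaxation if and only if their range is semialgebraic (Theorem 14). For fourteen commuting observables, a semidefinite representation of the range is not enough (Theorem 15).

Convergence is well understood once an Archimedean list of constraints is given [3,4]. Every C\*-algebra can be presented by norm inequalities [5], and for the Jiang–Su algebra there is an explicit presentation with order relations and countably many generators [6]. Reduced free group norms can also be computed after an embedding into a larger algebra, see [7]. The difficulty in our first result is that only equations are available, among finitely many elements of the given algebra. The idea of packing a sequence into orthogonal pieces of one element comes from the generator problem [8,9], in particular from an argument of Kirchberg reproduced in [9, Theorem 2.3]. We use it to store certificates for norm inequalities.

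Exact relaxations are related to semidefinite lifts through the factorization theorem of Gouveia, Parrilo and Thomas [10]. Obstructions to lifts were found by Scheiderer [11] and Fawzi [12], and for operator systems by Dannemüller and Netzer [13]. From these works we borrow the idea of choosing certificates semialgebraically. For the CHSH scenario it is now known that no NPA level is exact [14,15].

Our obstruction comes from continuity. It applies to all choices of $\gamma$, and it already occurs for a disc, which has the simplest possible lift. For the disc, Ando's theorem [16] supplies an exact $\gamma$ in $\mathcal B(\mathcal H)$, and its version for strict inequalities holds inside every C\*-algebra [17].

## II. Preliminaries and introductory example

All C\*-algebras, subalgebras and representations are unital, except for ideals and hereditary subalgebras. Representations act by bounded operators. We abbreviate "unital completely positive" by ucp. Standard facts on semialgebraic sets and functions are taken from [18].

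Let $\gamma=(\gamma_1,\dots,\gamma_n)$ be a sequence in $\mathcal A$ whose span $V$ contains $1$. Put

$$Q=\operatorname{span}\{\gamma_i^*\gamma_j\},\qquad \Sigma(\gamma)=\Big\{\sum_k v_k^*v_k \;\Big|\; v_k\in V\Big\}.$$

A *pseudo-state* is a linear functional $L$ on $Q$ with $L(1)=1$ and $L\ge0$ on $\Sigma(\gamma)$. Equivalently, the moment matrix $(L(\gamma_i^*\gamma_j))$ is normalized, is positive semidefinite, and obeys all linear relations between the products. Up to replacing $\gamma$ by $\gamma^*$, the relaxation of [1, Theorem 7] replaces states by pseudo-states.

For a tuple $x$ of selfadjoint generators, let $\mathbb C[x]\subset\mathcal A$ be the $*$-algebra which it generates. For selfadjoint $f\in\mathbb C[x]$, let $c_n(f)$ be the infimum of $L(f)$ over the pseudo-states for the words of length at most $n$.

**Example 1 (The free group).** Let $\mathcal A=C^*_r(\mathbb F_2)$, and let $x$ consist of the real and imaginary parts of the canonical unitaries $u,v$. Consider $f=-(u+u^*+v+v^*)$. By Kesten's theorem [19], its minimum over all states is $-2\sqrt3$. However, the trivial character of the group algebra is a pseudo-state on every level, and

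$$f+4=(1-u)^*(1-u)+(1-v)^*(1-v).$$

Hence $c_n(f)=-4$ for all $n\ge 1$.

Here the words have dense span, and strong duality holds on every level and for the original program. The convergence theorem in [1, Sec. V] therefore does not hold as stated. A dense subcone of the positive cone need not remain dense after intersection with a finite dimensional subspace.

In Section III we express convergence and exactness through sums of squares. Section IV treats convergence and Section V treats exactness. Section VI is devoted to commuting observables.

## III. Relaxations and sums of squares

We start with the usual duality.

**Lemma 2.** A selfadjoint $f\in Q$ lies in $\Sigma(\gamma)$ if and only if $L(f)\ge0$ for all pseudo-states $L$.

*Proof.* The cone $\Sigma(\gamma)$ is generated by $\operatorname{conv}\{v^*v\mid v\in V,\ \|v\|=1\}$. This set is compact and does not contain $0$, so the cone is closed. If $f\notin\Sigma(\gamma)$, some functional is nonnegative on the cone and negative at $f$. Adding a small multiple of a state and normalizing gives a pseudo-state with $L(f)<0$. The converse is clear. ∎

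### A. Convergent generators

**Definition 3.** A finite tuple $x$ of selfadjoint generators of $\mathcal A$ is *convergent* if $c_n(f)\to\min\operatorname{spec}(f)$ for every selfadjoint $f\in\mathbb C[x]$.

The sufficiency part of the next criterion is the argument of [3,4].

**Proposition 1.** The tuple $x$ is convergent if and only if both of the following hold.

- (a) For some $\kappa>0$, the element $\kappa-\sum_jx_j^2$ is a sum of hermitian squares in $\mathbb C[x]$.
- (b) Every representation of $\mathbb C[x]$ extends to $\mathcal A$.

In this case the hierarchy also converges for programs over states with finitely many constraints $\omega(F_i)\le f_i$, where $F_i\in\mathbb C[x]$.

*Proof.* Assume (a) and (b). By (a) and induction on the length of a word $w$, all pseudo-states of sufficiently high level satisfy $|L(w)|^2\le L(w^*w)\le\kappa^{|w|}$. Hence a sequence of nearly optimal pseudo-states of growing level has a pointwise convergent subsequence. The limit is a positive functional on $\mathbb C[x]$ which satisfies the constraints. Its GNS representation is bounded by (a), so it extends to a state by (b).

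Conversely, let $x$ be convergent. Then $c_n(-\sum_jx_j^2)$ is finite for some $n$, and Lemma 2 gives (a). The vector states of a representation $\rho$ of $\mathbb C[x]$ are pseudo-states on all levels. Thus $\|\rho(p)\|^2\le-c_n(-p^*p)\to\|p\|^2$, which gives (b). ∎

### B. Exact relaxations

For a selfadjoint tuple $F=(F_1,\dots,F_m)$, let

$$W(F)=\{(\omega(F_1),\dots,\omega(F_m))\mid\omega\text{ a state}\}$$

be its joint numerical range. An affine function $\ell$ is nonnegative on $W(F)$ if and only if $\ell(F)\ge0$.

**Definition 4.** A sequence $\gamma$ is *exact* for $F$ if all $F_i$ lie in $Q$ and $L(F)\in W(F)$ for all pseudo-states $L$. A compact convex set $K\supset W(F)$ is *certified* for $F$ if there is a finite $\gamma\subset\mathcal A$ such that $\ell(F)\in\Sigma(\gamma)$ for every affine $\ell$ which is nonnegative on $K$.

An exact $\gamma$ solves all programs over states with data in $\operatorname{span}(1,F)$ at once. By Lemma 2, $F$ has an exact relaxation if and only if $W(F)$ is certified for $F$. In that case $W(F)$ is a spectrahedral shadow, and in particular it is semialgebraic.

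We call $\mathcal B$ a *retract* of $\mathcal A$ if there are ucp maps $\iota:\mathcal B\to\mathcal A$ and $\Phi:\mathcal A\to\mathcal B$ with $\Phi\iota=\mathrm{id}$.

**Lemma 5 (Transfer).** If $K$ is certified for $F$ and $\Phi$ is ucp, then $K$ is certified for $\Phi(F)$. Consequently, if a tuple $G$ in a retract $\mathcal B$ of $\mathcal A$ has no exact relaxation in $\mathcal B$, then $\iota(G)$ has the same range and no exact relaxation in $\mathcal A$.

*Proof.* The matrix $(\Phi(\gamma_i^*\gamma_j))$ is positive, so it equals $\delta^*\delta$ for a matrix $\delta$ over the target algebra. For $v=\sum_jc_j\gamma_j$ we get

$$\Phi(v^*v)=\sum_k\Big(\sum_jc_j\delta_{kj}\Big)^*\Big(\sum_jc_j\delta_{kj}\Big).$$

Thus the entries of $\delta$, together with $1$, certify $K$. For the second claim, note that $W(G)=W(\Phi\iota(G))\subset W(\iota(G))\subset W(G)$. ∎

## IV. Convergence of the hierarchy

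### A. The commutative case

The relaxation sees equations but no inequalities. For commutative algebras this is a topological restriction.

**Theorem 6.** If $\mathcal A$ has a convergent tuple, then its space of characters is homeomorphic to a real algebraic set. For $\mathcal A=C(X)$ this condition is also sufficient.

*Proof.* Let $Z\subset\mathbb R^d$ be the common real zero set of all polynomial relations of a convergent tuple $x$. Its points are the one dimensional representations of $\mathbb C[x]$. By (b), the map $\chi\mapsto\chi(x)$ is a homeomorphism from the character space of $\mathcal A$ onto $Z$.

Conversely, let $Z$ be a compact real algebraic set. By Schmüdgen's theorem [20], a polynomial which is strictly positive on $Z$ agrees on $Z$ with a sum of squares. Hence the coordinate functions are convergent. ∎

By Sullivan [21], the local Euler characteristic $\chi(Z,Z\setminus\{p\})$ is odd at every point of a real algebraic set. At a boundary point of a manifold it is zero. So $C([0,1])$ has no convergent tuple at all, and the same holds for every compact manifold with nonempty boundary.

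### B. Chains

An inequality $p^*p\le1$ becomes an equation once $(1-p^*p)^{1/2}$ is added as a generator. We need infinitely many inequalities, but may add only finitely many generators. The following structure provides the room. Recall that an element is *full* if it lies in no proper closed ideal.

**Definition 7.** A *chain* in $\mathcal A$ consists of pairwise orthogonal, full, positive contractions $e_1,e_2,\dots$ and elements $v_1,v_2,\dots$ such that

$$v_ke_k=v_k,\qquad v_kv_k^*=e_{k+1}.$$

**Lemma 8.** Suppose that for every full $f\ge0$ the algebra $\overline{f\mathcal Af}$ contains an element $z$ with $z^2=0$ which is full in $\mathcal A$. Then $\mathcal A$ has a chain. This applies to every simple infinite dimensional $\mathcal A$.

The hypothesis is a weak form of the Global Glimm Property [22].

*Proof.* We construct full elements $z_k$ with $z_k^2=0$ and $e_jz_k=z_ke_j=0$ for $j<k$. The hypothesis for $f=1$ gives $z_1$.

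Given $z_k$, choose $\eta_k>0$ such that $f_k=(z_k^*z_k-\eta_k)_+$ is full. This is possible because the ideals generated by these elements increase to a dense ideal as $\eta_k\to0$, and a dense ideal contains $1$. Put

$$\psi_k(t)=\min(t/\eta_k,1),\qquad e_k=\psi_k(z_k^*z_k).$$

Then $e_k$ is full, it is orthogonal to the earlier $e_j$, and $e_kf_k=f_k$.

Choose a full $w\in\overline{f_k\mathcal Af_k}$ with $w^2=0$. Let $z_k=u|z_k|$ be the polar decomposition in $\mathcal A^{**}$. The map $a\mapsto uau^*$ is an isomorphism between the hereditary subalgebras generated by $z_k^*z_k$ and $z_kz_k^*$, and $ua\in\mathcal A$ for $a$ in the former.

Put $z_{k+1}=uwu^*$. Its square is zero. It is full, because $z_{k+1}^*z_{k+1}=bb^*$ and $w^*w=b^*b$ for $b=u|w|\in\mathcal A$. It is orthogonal to $e_1,\dots,e_k$, because $z_kz_k^*$ is. After choosing $\eta_{k+1}$, set $v_k=u\,\psi_{k+1}(w^*w)^{1/2}$. Then $v_kv_k^*=e_{k+1}$, and $e_kf_k=f_k$ gives $v_ke_k=v_k$.

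Finally, a simple unital infinite dimensional algebra has no nonzero commutative hereditary subalgebra. Every noncommutative C\*-algebra contains a nonzero element of square zero, and nonzero elements of a simple algebra are full. ∎

### C. Construction of the generators

We store one certificate under each $e_k$. Since $e_k$ is full, a norm bound there implies a global norm bound, although with a large loss. Passing to a high power absorbs this loss. Each certificate also proves that the next element of the chain remains full.

**Theorem 9 (Convergence).** Let $\mathcal A$ have a chain and be generated by selfadjoint elements $a_1,\dots,a_d$. Then there are seven selfadjoint elements of $\mathcal A$ which together with $a_1,\dots,a_d$ form a convergent tuple.

*Proof.* *Step 1: the first five elements.* Put $s=\sum_k2^{-k}v_k$. For $j\ne k$ we have $v_je_k=0$ and $v_j^*v_k=0$. Hence

$$se_k=2^{-k}v_k,\qquad s^*s=\sum_k4^{-k}v_k^*v_k. \tag{1}$$

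Since $e_{k+1}=v_kv_k^*$, all $e_k$ and $v_k$ are polynomials in $e_1,s,s^*$.

By fullness, $1$ is a finite sum of elements $r^*e_{k+1}r$. Approximating the coefficients, we find $r_{k,1},\dots,r_{k,n_k}\in\mathbb C[a]$ such that

$$q_k=\sum_{i=1}^{n_k}r_{k,i}^*\,v_kv_k^*\,r_{k,i}\qquad\text{satisfies}\qquad\|1-q_k\|<\tfrac12. \tag{2}$$

Let $t_1=(q_1-\frac12)^{1/2}$. For a sufficiently large $\kappa$, define $t_2\ge0$ by

$$\sum_ja_j^2+e_1^2+(\operatorname{Re}s)^2+(\operatorname{Im}s)^2+t_1^2+t_2^2=\kappa. \tag{3}$$

Let $B_1$ be the $*$-algebra generated by $a,e_1,s,t_1,t_2$. By (3), there are constants $M_k>0$ such that $\|\rho(v_k)\|\le M_k$ in every representation $\rho$ of $B_1$.

*Step 2: the certificates.* We construct positive elements $d_k,d_k'$ recursively, and let $B_{k+1}$ be the $*$-algebra generated by $B_k,d_k,d_k'$.

Fix in advance a list of all formal polynomials with coefficients in $\mathbb Q(i)$ in the selfadjoint generators of $B_1$ and in symbols for the $d_j,d_j'$. Arrange it so that the $k$th entry involves only indices $j<k$. At stage $k$, let $p_k\in B_k$ be the value of the $k$th entry if this value has norm less than $1$, and let $p_k=0$ otherwise. Put

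$$b_k=(p_k^*p_k)^N+(2-2q_{k+1})^{2N},\qquad h_k=2n_kM_k^2\sum_ir_{k,i}\,b_k\,r_{k,i}^*.$$

Both terms of $b_k$ tend to zero in $\mathcal A$ as $N\to\infty$. We choose $N$, depending on $k$, such that $0\le h_k\le1$, and define

$$d_k=(v_k^*h_kv_k)^{1/2},\qquad d_k'=(v_k^*(1-h_k)v_k)^{1/2}.$$

In particular,

$$v_k^*h_kv_k+d_k'^{\,2}=v_k^*v_k. \tag{4}$$

*Step 3: the last two elements.* The element $e_k$ acts as a unit on the contractions $d_k$ and $d_k'$. Put $y=\sum_k2^{-k}d_k$ and $y'=\sum_k2^{-k}d_k'$. Orthogonality and (1) give

$$ye_k=2^{-k}d_k,\qquad y'e_k=2^{-k}d_k',\qquad y^2+y'^2=s^*s. \tag{5}$$

We claim that

$$x=(a,\ e_1,\ \operatorname{Re}s,\ \operatorname{Im}s,\ t_1,\ t_2,\ y,\ y')$$

is convergent. By (5), $\mathbb C[x]$ contains $B_\infty=\bigcup_kB_k$. Equations (3) and (5), together with $s^*s+ss^*=2(\operatorname{Re}s)^2+2(\operatorname{Im}s)^2$, show that $3\kappa-\sum_jx_j^2$ is a sum of hermitian squares in $\mathbb C[x]$. This is condition (a).

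*Step 4: representations are contractive on $B_\infty$.* Let $\rho$ be a representation of $\mathbb C[x]$. We show by induction that $\rho(q_k)\ge\frac12$. For $k=1$ this follows from $q_1=\frac12+t_1^2$.

Assume it for $k$, and put $\beta=\rho(b_k)$. This operator is positive because of the form of $b_k$. By (4) we have $\rho(v_k^*h_kv_k)\le M_k^2$. Therefore the operators $T_i=\beta^{1/2}\rho(r_{k,i}^*v_k)$ satisfy $\|T_i\|^2\le1/(2n_k)$. Using the definition of $q_k$, we obtain

$$\beta\le2\beta^{1/2}\rho(q_k)\beta^{1/2}=2\sum_iT_iT_i^*\le1.$$

It follows that $\|\rho(p_k)\|\le1$ and $\|2-2\rho(q_{k+1})\|\le1$. The second bound gives $\rho(q_{k+1})\ge\frac12$ and completes the induction.

We have shown that $\|p\|<1$ implies $\|\rho(p)\|\le1$ for every polynomial on our list. Approximating coefficients and scaling, we see that $\rho$ is contractive on $B_\infty$. So there is a representation $\pi$ of $\mathcal A$ which agrees with $\rho$ on $B_\infty$.

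*Step 5: the elements $y,y'$.* Since $ye_k\in B_\infty$, the operators $\rho(y)$ and $\pi(y)$ agree on the range of every $\pi(e_k)$. Let $\xi$ be orthogonal to all these ranges. Then $\pi(v_k)\xi=0$ for all $k$, and continuity of $\pi$ gives $\rho(s)\xi=\pi(s)\xi=0$. By the last identity in (5), $\rho(y)\xi=0=\pi(y)\xi$.

Hence $\rho(y)=\pi(y)$, and likewise for $y'$. This proves (b), and Proposition 1 applies. ∎

**Corollary 10.** Let $\mathcal A$ be finitely generated. If $\mathcal A$ is simple, or contains a simple infinite dimensional unital subalgebra, then every finite selfadjoint generating tuple becomes convergent after adding at most seven elements. If $\mathcal A$ is simple, the resulting dense finitely generated $*$-algebra has exactly one C\*-norm.

*Proof.* In finite dimensions the words eventually span $\mathcal A$, and there is nothing to prove. Otherwise apply Lemma 8 and Theorem 9, noting that a chain in a unital subalgebra is a chain in $\mathcal A$. By (b), every C\*-completion of $\mathbb C[x]$ is a quotient of $\mathcal A$. This gives the last claim. ∎

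Since $C^*_r(\mathbb F_2)$ is simple, this repairs Example 1 inside the algebra. Any finite list of observables can be included among the $a_j$, so the corollary covers every program over states with finitely many constraints on these algebras.

## V. Exact finite dimensional relaxations

### A. Analytic continuation of certificates

If one finite $\gamma$ certifies a whole curve of supporting hyperplanes, then the certificates extend to complex parameters.

**Lemma 11.** Let $K$ be certified for $F$. Let $U$ be an open disc around $0$, or $U=\mathbb C$, and let $J\subset U\cap\mathbb R$ be an open interval. Let $\ell_z$ be affine functions whose coefficients are holomorphic in $z\in U$. Assume that on $J$ they depend semialgebraically on $z$ and are nonnegative on $K$.

Then there are $t_0\in J$, an open set $\Omega\ni t_0$, and a holomorphic column $v:\Omega\to\mathcal A^n$ such that

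$$v(\bar z)^*v(z)=\ell_z(F),\qquad z\in\Omega. \tag{6}$$

The set $\Omega$ is invariant under conjugation and arises from $U$ by removing finitely many rays pointing away from $t_0$. In particular it is star-shaped with respect to $t_0$.

*Proof.* Regard $\gamma$ as a column. For each $t\in J$ there is a matrix $C\in\mathbb C^{n\times n}$ with $\ell_t(F)=(C\gamma)^*(C\gamma)$. This equation takes place in the finite dimensional space $Q$, so it is a semialgebraic condition on $(t,C)$. Choose a semialgebraic solution $C(t)$.

On a subinterval, its entries are analytic and algebraic. They can therefore be continued along all paths which avoid a finite set $E$, and we may assume $E=\bar E$. Pick $t_0\notin E$ in this subinterval, and remove the rays $\{t_0+\tau(e-t_0)\mid\tau\ge1\}$ for $e\in E$. By the monodromy theorem, $C$ extends holomorphically to the remaining set $\Omega$.

Put $v(z)=C(z)\gamma$. Both sides of (6) are holomorphic, and they agree for real $z$ near $t_0$. ∎

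We will use (6) in one way. If the two factors on the left vanish at the same point, then the right side must have a double zero there.

### B. Two observables on a half-line

Let $S$ be the unilateral shift, $S|k\rangle=|k+1\rangle$, and let $\mathcal T=C^*(S)$ be the Toeplitz algebra. It is the closed span of the operators $S^kS^{*j}$. Let $\mathcal T_s\subset\mathcal T$ be the subalgebra of elements whose symbol takes equal values at conjugate points of the circle.

**Proposition 2.** Let $K\subset\mathbb R^2$ be compact, convex and semialgebraic, and not a polytope. Then there is a selfadjoint pair $G$ in $\mathcal T_s$ with $W(G)\subset K$ such that $K$ is not certified for $G$ in $\mathcal T_s$.

*Proof.* *Step 1: tangent lines.* The boundary of $K$ consists of finitely many points and analytic arcs, and not all of the arcs are straight. After an affine change of coordinates, $K$ is therefore given near $0$ by $y\ge f(x)$, where $f(x)=x^2/4+O(x^3)$ is analytic.

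The function $g(t)=\max_K(tx-y)$ is semialgebraic. Near $0$ it is the Legendre transform of $f$, so it is analytic and $g(t)=t^2+O(t^3)$. Put

$$\ell_t(x,y)=g(t)-tx+y.$$

We write $g[z,w]$ and $g[t,z,w]$ for divided differences, so that $g[0,0,0]=1$. Fix $\delta>0$ such that $g$ extends holomorphically to a neighbourhood of the closed disc of radius $\delta$. We also require that the Taylor series of $g[t,z,w]-1$ has absolute sum at most $\frac12$ for $|t|,|z|,|w|\le\delta$.

For small $x$ and $t=f'(x)$ we have $\ell_t(x,y)=y-f(x)$. Hence a point sufficiently close to $0$ lies in $K$ as soon as it satisfies $\ell_t\ge0$ for all $t\in[-\delta,\delta]$.

The lines $\ell_z=0$ and $\ell_w=0$ meet at the point with coordinates

$$h_1(z,w)=g[z,w],\qquad h_2(z,w)=z\,g[z,w]-g(z).$$

Both functions are symmetric in $z,w$, have real Taylor coefficients, and vanish at $(0,0)$. Newton's interpolation formula gives

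$$\ell_t\big(h_1(z,w),h_2(z,w)\big)=(t-z)(t-w)\,g[t,z,w]. \tag{7}$$

*Step 2: the observables.* Let $0<r<\delta$ and $T=rS^*$. For a series $h=\sum h_{jk}z^jw^k$, put $h(T)=\sum h_{jk}T^{*k}T^j$. The pair $G=(h_1(T),h_2(T))$ is selfadjoint. For $t\in[-\delta,\delta]$, equation (7) gives

$$\ell_t(G)=(t-T)^*\,\big(g[t,\cdot,\cdot](T)\big)\,(t-T). \tag{8}$$

The middle factor is at least $\frac12$, so $\ell_t(G)\ge0$. Since $\|G_i\|=O(r)$, we have $W(G)\subset K$ for small $r$. We fix such an $r$.

For $|\zeta|=r$, let $\chi_\zeta$ be the character of $\mathcal T$ with $\chi_\zeta(T)=\zeta$. Then $\mathcal T_s$ is the subalgebra on which $\chi_\zeta=\chi_{\bar\zeta}$ for all $\zeta$. We have $\chi_\zeta(G_i)=h_i(\zeta,\bar\zeta)$, so the symmetry of $h_i$ shows that $G_i\in\mathcal T_s$.

*Step 3: the double zero.* For $|z|<r$, the vector $\psi_z=\sum_k(z/r)^k|k\rangle$ depends holomorphically on $z$ and satisfies $T\psi_z=z\psi_z$. As $z$ tends to a point $\zeta$ with $|\zeta|=r$, its normalized vector state tends to $\chi_\zeta$. Indeed, this holds on the operators $T^{*k}T^j$, which have dense span.

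Suppose that $K$ is certified in $\mathcal T_s$. Apply Lemma 11 with $U=\{|z|<\delta\}$ and $J=(-r,r)$. For real $t$ near $t_0$, equations (6) and (8) give $v(t)\psi_t=0$. By the identity theorem,

$$v(z)\psi_z=0\qquad\text{for }z\in\Omega,\ |z|<r.$$

Choose a nonreal $\zeta\in\Omega$ with $|\zeta|=r$. Letting $z$ tend to $\zeta$ and to $\bar\zeta$, we obtain $\chi_\zeta(v(\zeta))=0$ and $\chi_{\bar\zeta}(v(\bar\zeta))=0$. The entries of $v$ lie in $\mathcal T_s$, so the second equation also reads $\chi_\zeta(v(\bar\zeta))=0$. By (6) and (7),

$$\chi_\zeta(v(\bar z))^*\,\chi_\zeta(v(z))=(z-\zeta)(z-\bar\zeta)\,g[z,\zeta,\bar\zeta].$$

The left side vanishes to order at least two at $z=\zeta$. The right side has a simple zero there, which is a contradiction. ∎

**Example 12 (A particle with an impurity).** Take the hopping term $F_1=S+S^*$ and the potential $F_2=SS^*=1-|0\rangle\langle0|$. Then

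$$t^2-tF_1+F_2=(t-S^*)^*(t-S^*),\qquad W(F)=\{(x,y)\mid x^2/4\le y\le1\}.$$

The sequence $\gamma=(1,S^*,1-SS^*)$ is exact in $\mathcal T$. Step 3 applies with $g(t)=t^2$, $r=1$ and $U=\mathbb C$. It shows that no finite sequence in the algebra $C^*(1,F_1,F_2)\subset\mathcal T_s$ of the observables is exact.

### C. The classification of ranges

We use three published results.

- **Klee [23].** A compact convex set of dimension at least two is a polytope if all its plane sections through a fixed relative interior point are polytopes.
- **Kirchberg [24].** Every separable unital nuclear C\*-algebra is unitally completely order isomorphic to the range of a ucp projection on the CAR algebra. Thus it is a retract of the CAR algebra.
- **Glimm [25, Theorem 6.7.3].** If $\mathcal A$ is separable and not of type I, there are a C\*-subalgebra $\mathcal D$ and a projection $q\in\mathcal A^{**}$ commuting with $\mathcal D$ such that $q\mathcal Aq=q\mathcal D$ is isomorphic to the CAR algebra.

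In the last situation we may assume $1\in\mathcal D$. The ucp map $a\mapsto qaq$ restricts to a surjective $*$-homomorphism on $\mathcal D$. Its target is nuclear, so it has a ucp right inverse by the Choi–Effros lifting theorem [26]. Consequently, *every separable unital nuclear algebra is a retract of every separable unital algebra which is not of type I.*

**Theorem 13 (Exactness).** Let $\mathcal A$ be separable and not of type I, for example simple and infinite dimensional. For a nonempty compact convex set $K\subset\mathbb R^m$ the following are equivalent.

1. Every selfadjoint $m$-tuple $F$ in $\mathcal A$ with $W(F)=K$ has an exact relaxation in $\mathcal A$.
2. $K$ is a polytope.

*Proof.* If $K$ is a polytope, the cone of affine functions which are nonnegative on $K$ has finitely many generators $\ell_j$. The elements $1$ and $\ell_j(F)^{1/2}$ form an exact sequence.

Now suppose that $K$ is not a polytope. By Lemma 5 it suffices to find a counterexample in some separable nuclear algebra. If $K$ is not semialgebraic, the coordinate functions in $C(K)$ are one.

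Otherwise, Klee's theorem gives a plane $\Pi$ through a relative interior point of $K$ such that $K\cap\Pi$ is not a polytope. Apply Proposition 2 in affine coordinates on $\Pi$. This gives an $m$-tuple $G$ in $\mathcal T_s$ with $W(G)\subset K\cap\Pi$, for which $K\cap\Pi$ is not certified.

Since $\Pi$ meets the relative interior of $K$, the Hahn–Banach theorem extends every affine function on $\Pi$ which is nonnegative on $K\cap\Pi$ to one which is nonnegative on $K$. Hence $K$ is not certified for $G$ either.

Let $F$ be the direct sum of $G$ and the coordinate functions on $K$. It lies in the type I algebra $\mathcal T_s\oplus C(K)$, and $W(F)=K$. Lemma 5, applied to the projection onto $\mathcal T_s$, shows that $F$ has no exact relaxation. ∎

### D. The CHSH algebra worked out

For a disc the obstruction already appears in three dimensional representations.

**Proposition 3.** The algebra $M_3(C([0,1]^2))$ and the CHSH algebra of [1, Example 8] each contain a selfadjoint pair whose range is the unit disc and which has no exact relaxation.

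*Proof.* We use the parameters $(\varepsilon,\tau)\in[-1,1]\times[1,2]$. Put $\zeta=i\tau$ for $\varepsilon\ge0$ and $\zeta=-i\tau$ for $\varepsilon<0$. Define

$$R(z)=\begin{pmatrix}z&-1&0\\ \varepsilon&0&\zeta-z\end{pmatrix},\qquad
P(z)=R(\bar z)^*R(z)=\begin{pmatrix}z^2+\varepsilon^2&-z&\varepsilon(\zeta-z)\\ -z&1&0\\ \varepsilon(\bar\zeta-z)&0&z^2+\tau^2\end{pmatrix}.$$

Since $\varepsilon\zeta=i|\varepsilon|\tau$, the coefficients of $P(z)=P_0+zP_1+z^2P_2$ are continuous in the parameters. Moreover $D=P_0+P_2\ge1$. Put

$$F_1=D^{-1/2}P_1D^{-1/2},\qquad F_2=D^{-1/2}(P_0-P_2)D^{-1/2},$$

$$\ell_z(x,y)=\tfrac12(1+z^2)+zx+\tfrac12(1-z^2)y.$$

Then $D^{1/2}\ell_z(F)D^{1/2}=P(z)$. For real $t$, the functions $\ell_t$ describe all tangent lines of the unit circle but one, and $P(t)$ is positive and singular. Thus $W(F)$ is the unit disc.

Suppose that there is an exact relaxation. Apply Lemma 11 with $U=\mathbb C$ and $J=(1,2)$, and put $w(z)=v(z)D^{1/2}$. Then $w(\bar z)^*w(z)=P(z)$. The vector $\psi_z=(z-\zeta,\ z(z-\zeta),\ \varepsilon)^T$ lies in the kernel of $R(z)$. So $w(z)\psi_z=0$ at every parameter point, first for real $z$ near $t_0$ and then on all of $\Omega$.

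Since $t_0\ne0$, we can fix $\tau$ with $\pm i\tau\in\Omega$. Let $\xi=(0,0,1)^T$, so that $\psi_\zeta=\varepsilon\xi$. We obtain $w(i\tau)\xi=0$ for $\varepsilon>0$ and $w(-i\tau)\xi=0$ for $\varepsilon<0$. By continuity both equations hold at $\varepsilon=0$. Then $z^2+\tau^2=\xi^*w(\bar z)^*w(z)\xi$ has a double zero at $i\tau$, which is false.

The algebra generated by two projections consists of the continuous $M_2$-valued functions on an interval which are diagonal at the endpoints [27]. The CHSH algebra is its tensor square, so it has the quotient $M_4(C([0,1]^2))$. This quotient is a retract by [26], and $M_3$ is a retract of $M_4$. Lemma 5 finishes the proof. ∎

We do not claim that this pair consists of Bell operators.

Ando's theorem writes $\ell_t(F)=(\alpha+t\beta)^*(\alpha+t\beta)$ with $\alpha,\beta\in\mathcal B(\mathcal H)$ whenever $W(F)$ lies in the unit disc. Theorem 13 and Proposition 3 show that this fails inside all the algebras considered there. It still fails if we allow any number of squares from a fixed finite dimensional space, with arbitrary dependence on $t$.

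## VI. Commuting observables as a special case

Let $F$ be a commuting tuple with $W(F)=K$. Functional calculus maps the coordinate functions in $C(K)$ to $F$, so by Lemma 5 the coordinate functions are the hardest case.

We recall the construction of [10]. Let $K$ be the linear image of a spectrahedron $\{u\mid A(u)\ge0\}$. We may assume that the pencil $A$ is strictly feasible. Let $\sigma$ be any section of the projection. By duality, every affine $\ell\ge0$ on $K$ has the form $\ell(x)=\operatorname{tr}(B_\ell A(\sigma(x)))+b_\ell$ with $B_\ell\ge0$ and $b_\ell\ge0$. If $\delta(x)$ lists $1$ and the entries of $A(\sigma(x))^{1/2}$, then

$$\ell(x)=\|M_\ell\,\delta(x)\|^2 \tag{9}$$

for a suitable matrix $M_\ell$. The section can always be chosen semialgebraic. If it can be chosen continuous, then $\delta$ is an exact sequence in $C(K)$.

**Theorem 14.** A commuting selfadjoint pair has an exact relaxation if and only if its joint numerical range is semialgebraic.

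*Proof.* Necessity was noted in Section III. For sufficiency we may assume that $K$ has an interior point, since otherwise it is a polytope. By Scheiderer [28], every convex semialgebraic subset of the plane is a spectrahedral shadow. Hence (9) holds with a semialgebraic $\delta$. The components of all the functions $M_\ell\delta$ are bounded. Replacing $\delta$ by a basis of their span, we may assume that $\delta$ is bounded.

Fix $x_0\in\partial K$. On a small boundary arc around $x_0$, the map $\delta$ is continuous away from $x_0$ and has one-sided limits at $x_0$. Let $\lambda(x)$ be the limit from the side on which $x$ lies, and let $\lambda(x_0)=\delta(x_0)$. Then $\eta=\delta-\lambda$ is continuous on the arc and vanishes at $x_0$. Furthermore $\|M_\ell\lambda(x)\|=c$, where $c=\ell(x_0)^{1/2}$.

If $c=0$, then $\ell=\|M_\ell\eta\|^2$. Otherwise $u=M_\ell\lambda/c$ is a unit vector, and

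$$\ell=|c+u^*M_\ell\eta|^2+\|(1-uu^*)M_\ell\eta\|^2.$$

In both cases the squares come from the span of $1$, $\eta_i$, $\bar\lambda_j\eta_i$ and $\lambda_k\bar\lambda_j\eta_i$. These functions are continuous on the arc and do not depend on $\ell$. Multiplying by the square roots of a finite partition of unity, we obtain a finite $\gamma\subset C(\partial K)$ which represents all nonnegative $\ell$ on the boundary.

Finally, fix an interior point $x_*$, and write $x=(1-\tau)x_*+\tau x'$ with $x'\in\partial K$ and $\tau\in[0,1]$. Then $\ell(x)=(1-\tau)\ell(x_*)+\tau\ell(x')$. The functions $1$, $\sqrt{1-\tau}$ and $\sqrt\tau\,\gamma_i(x')$ are continuous on $K$ and form an exact sequence. ∎

In higher dimensions the discontinuities cannot always be removed. Let $K_4$ be the set of nonnegative polynomials of degree at most four on $\mathbb R^2$ with standard Gaussian mean $1$. It is compact, convex and of dimension $14$. By Hilbert's theorem its elements are sums of squares of quadratic polynomials, so $K_4$ is a spectrahedral shadow.

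Delzell [29] showed that these quadratic polynomials cannot be chosen continuously at $(x^2+y^2)^2$. We show that a translate of the same polynomial obstructs every other lift as well.

**Theorem 15.** The coordinate functions in $C(K_4)$ have no exact relaxation. In particular, no spectrahedral lift of $K_4$ has a continuous section.

*Proof.* Suppose that $\gamma$ is exact. Extend it continuously to all nonzero nonnegative polynomials of degree at most four by $\gamma(cf)=\sqrt c\,\gamma(f)$. For $\xi\in\mathbb R^2=\mathbb C$, the evaluation $f\mapsto f(\xi)$ is nonnegative on $K_4$. As in Lemma 11, there is a semialgebraic matrix function $C$ such that

$$f(\xi)=\|C(\xi)\gamma(f)\|^2\qquad\text{for all }f,\xi.$$

It is smooth near some point $\xi_0$. With $Z=\xi-\xi_0$ we expand

$$v_f(Z):=C(\xi_0+Z)\gamma(f)=\sum_{j+k\le2}a_{jk}(f)Z^j\bar Z^k+O(|Z|^3).$$

The coefficients are continuous in $f$, and the remainder is locally uniform in $f$.

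Take $f_0=|Z|^4$. Since $\|v_{f_0}(Z)\|=|Z|^2$, the coefficients of order at most one vanish at $f_0$, and those of order two do not all vanish. We approach $f_0$ in two ways.

For $f_\varepsilon=(|Z|^2-\varepsilon^2)^2$, the function $v_{f_\varepsilon}$ vanishes on the circle $|Z|=\varepsilon$. Its Fourier coefficients of order $\pm2$ show that $a_{20}(f_\varepsilon)$ and $a_{02}(f_\varepsilon)$ are $O(\varepsilon)$. Hence $a_{20}(f_0)=a_{02}(f_0)=0$.

For $g_\varepsilon=|Z^2-\varepsilon\bar Z|^2$, the function $v_{g_\varepsilon}$ vanishes at $0$ and at the three points $\varepsilon e^{2\pi ij/3}$. Thus $a_{00}(g_\varepsilon)=0$, and averaging over the three points gives $a_{11}(g_\varepsilon)=O(\varepsilon)$. Hence $a_{11}(f_0)=0$ as well, which is a contradiction.

The statement about sections follows from (9). ∎

## VII. Conclusion

For finitely generated simple infinite dimensional algebras, both parts of our question have a complete answer. Convergence can always be achieved by adding finitely many generators, and the joint numerical range guarantees an exact relaxation precisely when it is a polytope. Commutative algebras behave differently on both counts. Their convergence is restricted by topology, while two observables have an exact relaxation as soon as their range is semialgebraic.

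Theorem 9 is an existence result. It uses infinitely many relations, its construction requires information about norms in $\mathcal A$, and it gives no rate. We have not decided whether every finitely generated algebra without finite dimensional representations has a convergent tuple. We also do not know the least dimension of a compact spectrahedral shadow whose coordinate functions have no exact relaxation. By Theorems 14 and 15 it lies between $3$ and $14$.
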